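# Nearly Optimal Gap-Dependent Regret for Adaptive Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential selection problems have submodular rewards and random item states whose distribution must be learned. Gabillon, Kveton, Wen, Eriksson, and Muthukrishnan bounded the regret against the greedy policy by $O(KL\Delta^{-2}\log n+K^2L^2)$. Here $K$ of $L$ items are chosen in each of $n$ episodes, and $\Delta$ is the smallest gap in a greedy decision. We give an algorithm with regret

$$O\left(\frac{L\sqrt{\log 2K}}{\Delta}\log n+\frac{L}{\Delta^2}\min\{\log n,\,K\log L\}\right)$$

and the same total running time, $O(KLn)$. The new bound saves a factor of $K$ at every horizon $n\ge L$, and its squared-gap term eventually stops growing. We also prove lower bounds. The first term is optimal up to $\sqrt{\log 2K}$. The second is optimal up to a constant among learners that evaluate the objective polynomially many times, when $L\ge K^2$ and $\Delta$ is not exponentially small.

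## 1 Introduction

Submodular functions describe rewards with diminishing returns, such as coverage and influence. In adaptive submodular maximization [10], items are chosen one at a time, and each choice reveals a random state that can guide later choices. Gabillon et al. [8] introduced the bandit version, where the state probabilities are unknown. For gains in $[0,1]$, their main theorem bounds the regret of their algorithm OASM by

$$O\left(KL\Delta^{-2}\log n+K^2L^2\right).\tag{1}$$

To our knowledge, this remains the best bound in terms of the greedy gaps.

Classical bandit bounds scale with $1/\Delta$, because a mistake between two items with gap $\Delta$ costs only $\Delta$. That reasoning fails here. Two items with almost equal immediate gains can lead the greedy policy to very different continuations.

We make three contributions. First, we propose *Greedy Tracking with Exits* (GTE). This algorithm may abandon the greedy policy, and it pays for exploration with the surplus earned by doing so. Second, we reduce the coefficient of $\log n$ from $KL/\Delta^2$ to $L\sqrt{\log 2K}/\Delta$, at the price of an additive term that is bounded in $n$. Finally, we show that both terms of our bound are needed.

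## 2 Adaptive Submodularity

Let $I=\{1,\dots,L\}$ be the items and let $1\le K<L$. Item $i$ is *active*, $\phi[i]=1$, with probability $p_i$, independently of the other items. Otherwise $\phi[i]=-1$. The reward for choosing a set $A$ is $f(\{i\in A:\phi[i]=1\})$, where $f$ is monotone and submodular with $f(\emptyset)=0$. We scale $f$ so that $f(\{i\})\le1$ for all $i$.

An *observation* $\mathbf y\in\{-1,0,1\}^L$ lists the states of the chosen items and is zero elsewhere. It is *terminal* if $K$ items have been chosen. We write $f(\mathbf y)$ for the value of its active items. For an unchosen item $i$, the observations $\mathbf y^{+i}$ and $\mathbf y^{-i}$ extend $\mathbf y$ by the two states of $i$. The expected gain of $i$ is

$$g_i(\mathbf y)=p_i\bar g_i(\mathbf y),\qquad \bar g_i(\mathbf y)=f(\mathbf y^{+i})-f(\mathbf y)\in[0,1].$$

The *greedy policy* $\pi^g$ picks the unchosen item $i^*(\mathbf y)$ with the largest expected gain. It earns at least a $1-1/e$ fraction of the optimal expected reward [10]. A *context* is a non-terminal observation that $\pi^g$ reaches with positive probability.

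## 3 Adaptive Submodularity in Bandit Setting

### 3.1 Model

We use the model of [8, Section 3.1]. The learner can evaluate $f$ but does not know $p$. In each episode the states are drawn afresh, and the learner adaptively chooses $K$ items and sees their states. The regret $R(n)$ is the expected reward of $\pi^g$ over $n$ episodes minus that of the learner.

As in [8], we assume that the greedy item is unique in every context. Appendix B removes this assumption. For a context $\mathbf y$ and an unchosen item $i$, define

$$\Delta_i(\mathbf y)=\Big|g_i(\mathbf y)-\max_{j\ne i}g_j(\mathbf y)\Big|,\qquad h_i=\max\Big\{1,\ \max_{\mathbf y}\frac{\bar g_i^2(\mathbf y)}{\Delta_i^2(\mathbf y)}\Big\}.$$

Here $j$ ranges over unchosen items, and $\mathbf y$ over contexts where $i$ is unchosen. Let $H=\sum_i h_i$, $h_{\max}=\max_i h_i$, and $\Delta=\min_{i,\mathbf y}\Delta_i(\mathbf y)$. Then

$$h_{\max}\le\Delta^{-2},\qquad H\le L\Delta^{-2},\qquad \Delta\le1/K.\tag{2}$$

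For the last inequality, note that by submodularity the greedy gain drops by at least $\Delta$ at each step. The first gain is at most 1 and the last is at least $\Delta$.

### 3.2 Algorithm

GTE uses two routines, Sweep and Plan. Each receives an upper bound $N\ge L$ on its number of episodes and discards all earlier data. It begins with $\lceil L/K\rceil$ episodes in which every item is chosen at least once.

At the start of a later episode, let $T_i$ be the number of times that the routine has chosen $i$. Let $s_i$ be the largest power of two not exceeding $T_i$, and let $\hat p_i$ be the fraction of active states among the first $s_i$ observations of $i$. The confidence radius is $c_i=\sqrt{\beta/s_i}$, where $\beta$ depends on the routine.

The *contenders* in a nonempty set $B$ of unchosen items are

$$C(\mathbf y,B)=\Big\{i\in B:(\hat p_i+c_i)\bar g_i(\mathbf y)\ge\max_{j\in B}(\hat p_j-c_j)\bar g_j(\mathbf y)\Big\}.$$

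This set is nonempty. The *widest* contender is one that maximizes $c_i\bar g_i(\mathbf y)$.

**Routine Sweep.** Set $\beta=2\log N$. At each step, compute the contenders among all unchosen items.

- If there is only one, choose it.
- Otherwise a *dispute* occurs. Choose the widest contender, and fill the rest of the episode with the unchosen items that have the smallest counts $T_i$.

**Routine Plan.** Set

$$\beta=\log N+K\log(3L\log_2 2N),\qquad \kappa=9+\log_2K,\qquad X=\kappa L\beta.$$

The routine keeps a tolerance $\eta$, initially $1/4$, and gives item $i$ the bonus

$$b_i=\min\{2c_i,\ c_i^2/\eta\}.$$

For a function $\Psi$ of observations, write $P_i\Psi(\mathbf y)=p_i\Psi(\mathbf y^{+i})+(1-p_i)\Psi(\mathbf y^{-i})$. Define $\hat P_i$ in the same way using $\hat p_i$. The optimistic values are $V(\mathbf y)=f(\mathbf y)$ at terminal observations, and otherwise

$$Q(\mathbf y,i)=b_i+\hat P_iV(\mathbf y),\qquad V(\mathbf y)=\max_i Q(\mathbf y,i),$$

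where $i$ ranges over unchosen items. The routine looks for the greedy item only in

$$B(\mathbf y)=\{i:Q(\mathbf y,i)\ge V(\mathbf y)-16\eta\}.$$

A non-terminal $\mathbf y$ is *settled* if $C(\mathbf y,B(\mathbf y))$ has a single element, denoted by $\iota(\mathbf y)$.

A second value function describes following $\iota$ with the option to leave at price $4\eta$. Put $U(\mathbf y)=V(\mathbf y)$ if $\mathbf y$ is terminal or not settled. For settled $\mathbf y$, put

$$F(\mathbf y)=b_{\iota(\mathbf y)}+\hat P_{\iota(\mathbf y)}U(\mathbf y),\qquad U(\mathbf y)=\max\{F(\mathbf y),\ V(\mathbf y)-4\eta\}.$$

Each episode starts at the empty observation and applies the following rules.

1. **Follow.** If $\mathbf y$ is settled and $F(\mathbf y)\ge V(\mathbf y)-4\eta$, choose $\iota(\mathbf y)$ and apply the rules again.
2. **Exit.** If $\mathbf y$ is settled and $F(\mathbf y)<V(\mathbf y)-4\eta$, choose a maximizer of $Q$ at this and all remaining steps.
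3. **Alarm.** If $\mathbf y$ is not settled, toss a fair coin. On heads, *probe* by choosing the widest contender in $C(\mathbf y,B(\mathbf y))$. On tails, choose a maximizer of $Q$. In both cases, choose a maximizer of $Q$ at all remaining steps.

After $\lceil4X/\eta^2\rceil$ episodes with an alarm at the current tolerance, the routine halves $\eta$. The episodes that share a value of $\eta$ form a *phase*.

**Algorithm GTE.** Let $N_{-1}=0$ and $N_e=L^{2^e}$ for $e\ge0$. Epoch $e$ consists of episodes $N_{e-1}+1,\dots,N_e$. In this epoch, run Sweep if $N_e\le L^{20K}$ and Plan otherwise, with $N=N_e$. The algorithm needs to know neither $n$ nor the gaps.

### 3.3 Analysis

The lemmas used below are proved in Appendix A. All constants hidden in this section are absolute.

**Theorem 1.** *For every $n\ge L$, the regret of GTE satisfies*

$$R(n)=O\Big(\big(\sqrt{\kappa LH}+\kappa L\big)\log n+\min\{KH,Lh_{\max}\}\min\{\log n,K\log L\}\Big).\tag{3}$$

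*In particular,*

$$R(n)=O\left(\frac{L\sqrt{\log 2K}}{\Delta}\log n+\frac{L}{\Delta^2}\min\{\log n,K\log L\}\right).\tag{4}$$

*The first $n$ episodes take $O(KLn)$ operations and evaluations of $f$.*

*Proof.* The proof has three steps. We bound the regret of one episode of Plan, sum over its episodes, and then combine the epochs.

Let $a_i=(\hat p_i-p_i)^2/c_i^2$. An episode of Sweep is *valid* if $a_i\le1$ for all $i$. An episode of Plan is *valid* if

$$\sum_{i\in A}a_i\le1\quad\text{whenever }|A|\le K.\tag{5}$$

Call an episode *regular* if it comes after the initialization and before the first invalid episode of its routine. Regularity is determined before the episode starts. By Lemma 1, a routine has an invalid episode with probability at most $1/N$. Rewards lie in $[0,K]$, so its non-regular episodes contribute at most $2L+K\le3L$ to the regret.

**Step 1: one episode of Plan.** Condition on the history before a regular episode. Let $V^g(\mathbf y)$ be the expected final reward of $\pi^g$ from $\mathbf y$. Let $J(\mathbf y)$ be that of Plan when it applies its three rules at $\mathbf y$. Let $\Gamma(\mathbf y)$ be the expected sum of the bonuses of the items that Plan then chooses from $\mathbf y$ onward.

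The *break* is the first non-terminal observation $\mathbf y$ of the episode at which $i^*(\mathbf y)\notin B(\mathbf y)$, or Plan exits, or Plan raises an alarm. Before the break, $\iota=i^*$ by Lemma 2, so Plan agrees with $\pi^g$. An episode without a break therefore has zero regret. A break occurs at a context $\mathbf y$, and its conditional regret is $V^g(\mathbf y)-J(\mathbf y)$.

Lemma 4 bounds $V^g$ from above and Lemma 5 bounds $J$ from below. Omitting the argument $\mathbf y$, they give:

| Type of break | $V^g$ is at most | $J$ is at least | $V^g-J$ is at most |
|---|---|---|---|
| $i^*\notin B$ | $Q(i^*)+\eta\le V-15\eta$ | $V-2\Gamma-13\eta$ | $2\Gamma-2\eta$ |
| $i^*\in B$, exit | $F+\eta\le V-3\eta$ | $V-2\Gamma-\eta$ | $2\Gamma-2\eta$ |
| $i^*\in B$, alarm | $V+\eta$ | $V-2\Gamma-9\eta$ | $2\Gamma+10\eta$ |

Call a break of the third type a *genuine alarm*. Let $\tilde b_i=b_i\mathbb 1\{b_i>\eta/(2K)\}$. Replacing $b_i$ by $\tilde b_i$ lowers $2\Gamma$ by at most $\eta$. Moreover, every episode with an alarm has a break. Hence the expected regret of the episode is at most

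$$\mathbb E\Big[2\sum_{i\text{ chosen}}\tilde b_i-\eta\,\mathbb 1\{\text{alarm}\}+12\eta\,\mathbb 1\{\text{genuine alarm}\}\Big].\tag{6}$$

**Step 2: all episodes of Plan.** We sum the expression inside (6) over the regular episodes up to any given time, along any sample path.

An item is chosen at most $s$ times while $s_i=s$, and $\tilde b_i>0$ requires $s_i<2K\beta/\eta^2$. Within one phase, the clipped bonuses of an item therefore sum to at most

$$\sum_{s\le\beta/\eta^2}2\sqrt{\beta s}+\sum_{\beta/\eta^2<s<2K\beta/\eta^2}\frac\beta\eta\ \le\ \frac{7\beta}\eta+(2+\log_2K)\frac\beta\eta=\frac{\kappa\beta}\eta,$$

where $s$ ranges over powers of two. So the first term of (6) totals at most $2X/\eta$ in a phase.

In a completed phase, the second term totals at most $-4X/\eta$. This cancels the first term of the next phase, whose tolerance is $\eta/2$. Only the first phase is left unpaid, so these two terms together total at most $8X$.

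Let $Z$ be the number of genuine alarms in the regular episodes. The number of alarms up to the end of the phase with tolerance $\eta$ is at most

$$\frac{5X}{\eta^2}\Big(1+\frac14+\frac1{16}+\cdots\Big)\le\frac{7X}{\eta^2}.$$

Thus the $z$-th genuine alarm has $\eta\le\sqrt{7X/z}$. The third term of (6) totals at most $24\sqrt{7XZ}\le64\sqrt{XZ}$.

By Lemma 2, a probe at a genuine alarm chooses an item $j$ with $1\le T_j<32\beta h_j$. There can be at most $32\beta H$ such probes. Each genuine alarm leads to a probe with probability $1/2$, so $\mathbb EZ\le64\beta H$. By Jensen's inequality and $3L\le X$, the regret of Plan over any number of episodes up to $N$ is at most

$$9X+64\sqrt{X\,\mathbb EZ}\ \le\ \big(9\kappa L+512\sqrt{\kappa LH}\big)\beta.\tag{7}$$

**Step 3: the epochs.** Every epoch that has started by episode $n$ has $N_e\le n^2$. So the values $\log N_e$ sum to at most $4\log n$. Over the epochs of Sweep, they also sum to at most $40K\log L$. Lemma 6 then gives the second term of (3).

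Apply $K\log u\le K\log K+u$ with $u=\log_2 2N$. This shows that Plan has

$$\beta=O(\log N+K\log L).\tag{8}$$

In its epochs $N>L^{20K}$, and so $\beta=O(\log N)$. Summing (7) gives the first term of (3). The bound (4) follows from (2).

It remains to count operations. An episode of Sweep takes $O(KL)$ of them, and so does an episode of Plan once its tables are computed. The tables change only when $\eta$ or some $s_i$ changes, which happens $O(L\log N)$ times per epoch. There are at most $(2L+1)^K\le L^{3K}$ observations. All table computations in an epoch therefore cost $O(L^{3K+2}\log N)=O(\sqrt N)$. Since $\sqrt N$ episodes precede the epoch, these costs sum to $O(n)$. ∎

### 3.4 Discussion of Theoretical Results

The improvement comes from the negative term in (6). Plan cannot tell whether an alarm is genuine, because it does not know the greedy item. Genuine alarms are few, and the others come with a surplus that pays for the next reduction of $\eta$. Plan can therefore use all alarms to tune its tolerance.

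Because $\Delta\le1/K$, the bound (4) is always $O(L\Delta^{-2}\log n)$. This improves (1) by a factor of $K$ and removes the term $K^2L^2$. As $n\to\infty$, the improvement grows to a factor of $K/(\Delta\sqrt{\log 2K})$.

This comparison is in the worst case for given $L$, $K$, and $\Delta$. The full bound of [8] uses step-dependent weights and counts the gap of an item only where that item is suboptimal. It can therefore be smaller than (3) on particular instances. On the instance of Theorem 2(b) below, it is $\Omega(KL\Delta^{-2}\log n)$.

GTE postpones planning until elapsed time covers its cost. If Plan is instead run from the start with $N=n$, then (7) and (8) give

$$R(n)=O\big(L\sqrt{\log 2K}\,(\log n+K\log L)/\Delta\big),$$

using $L^{O(K)}\log n$ additional operations. In particular, for constant $K$ the squared gap disappears entirely in polynomial time.

## 4 Lower Bounds

In this section, the learner may be randomized and accesses $f$ only by evaluating it. An observed reward counts as an evaluation. Part (a) below is the classical argument for multiple plays [2], included in finite-time form.

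**Theorem 2.** *Let $K\ge3$, $L\ge4K$, $0<\Delta\le1/(13K)$, and $n\ge\Delta^{-4}$. Suppose that a learner has $R(n)\le\sqrt n$ on all instances with smallest gap at least $\Delta^2/(3L^3)$.*

*(a) On some instance with smallest gap $\Delta$, it has $R(n)\ge10^{-3}L\Delta^{-1}\log n$.*

*(b) Suppose also that it makes at most $\frac14\lfloor L/(2K)\rfloor^{K-2}$ evaluations in the first $n$ episodes. Then on some instance with smallest gap $\Delta$, it has $R(n')\ge10^{-6}L\Delta^{-2}\log n$ for all $n'\ge n$.*

*Proof.* Let $T_i$ count the choices of $i$ in $n$ episodes. Fix $f$, and let $\mathbb P$ and $\mathbb P'$ be the laws of the run under $p$ and $p'$. For any event $E$, the change-of-measure inequality [9] states that $\sum_i\mathbb E[T_i]\,\mathrm{kl}(p_i,p_i')\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$, where kl is the Bernoulli divergence. If $\mathbb P(E)\ge1/2$, it follows that

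$$\sum_i\mathbb E[T_i]\,\mathrm{kl}(p_i,p_i')\ge\tfrac12\log\frac1{\mathbb P'(E)}-\log2.\tag{9}$$

We also use $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, $n\ge39^4$, and $n\ge\Delta^{-2}\log n$. We write $R=R(n)$ on the instance being constructed.

**Part (a).** Take $f(S)=|S|$, with $p_i=\frac12+(K-i)\Delta$ for $i\le K$ and $p_i=\frac12-\Delta$ otherwise. Each choice of an item $i>K$ costs at least $\Delta$. So some $j>K$ has $\mathbb ET_j\le2R/(\Delta L)$. If $\mathbb ET_j>n/4$, we are done.

Otherwise $E=\{T_j\le n/2\}$ has probability at least $1/2$. Raise $p_j$ to $\frac12+\frac\Delta2$. The smallest gap becomes $\Delta/2$, and each episode without $j$ costs at least $\Delta/2$. Hence $\mathbb P'(E)\le4/(\Delta\sqrt n)\le4n^{-1/4}$. By (9),

$$10\Delta^2\,\mathbb ET_j\ge\tfrac18\log n-\log4\ge\tfrac1{40}\log n,$$

which proves the claim.

**Part (b): construction.** Let $m=K-2$. There are $K$ *safe* items $x_0,\dots,x_{m+1}$ and disjoint sets $D_1,\dots,D_m$ of $\lfloor L/(2K)\rfloor$ *decoys* each. The remaining items, at least $L/4$ of them, are *keys*. We state function values and gains in units of $1/(13m)$.

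Let $\mathrm{cov}(S)$ be the total weight covered by $S$ in the following system, where $k=1,\dots,m$.

| Weight of element | Covered by |
|---|---|
| $9m$ | $x_0$ and every key |
| $w_k=3m+3(m+1-k)$ | $x_k$ and every item of $D_k$ |
| $2$, one element for each $k$ | $x_k$ and every key |
| $1$, one element for each $k$ | $x_0$ and every item of $D_k$ |
| $3m$ | $x_{m+1}$ |

Let $\rho(0)=0$. Let $\rho(k)-\rho(k-1)$ be $2m$ for $k<K$, $m$ for $k\in\{K,K+1\}$, and zero afterwards. The *base instance* has $f_0(S)=\mathrm{cov}(S)+\rho(|S|)$. Its keys are active with probability $\frac{12}{13}-\Delta$, and its other items are always active.

There is one *alternative instance* for each set $S^*=\{j,d_1,\dots,d_m,x_{m+1}\}$, where $j$ is a key and $d_k\in D_k$. Its objective is $f_0(S)+m\mathbb 1\{S=S^*\}$. It raises $p_j$ to $\frac{12}{13}+\Delta$. It also lowers the probability of each decoy outside $S^*$ to $1-\varepsilon$, where $\varepsilon=\Delta^2/L^3$.

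All these objectives are monotone and submodular. Indeed, the marginals of $\rho(|S|)+m\mathbb 1\{S=S^*\}$ equal $2m$ at sizes up to $K-2$. They lie in $\{m,2m\}$ at size $K-1$, lie in $\{0,m\}$ at size $K$, and vanish afterwards. The singleton values are $13m$ for keys, $12m$ for $x_0$, and at most $10m$ for other items, so the objectives are properly scaled.

**Greedy policies.** Let $M$ be the total element weight plus $\rho(K)$. Sets of at most $K$ items, other than $S^*$, have value at most $M$. Each item covers exactly one of the $K$ elements in the first, second, and last rows of the table. So sets of fewer than $K$ items have value at most $M-4m$.

In the base instance, greedy starts with $x_0$, which beats the keys by $13m\Delta\le1$ units. It then picks $x_1,\dots,x_{m+1}$, each by a margin of at least one unit. For $k\le m$, item $x_k$ adds coverage $w_k+2$ while any other item adds at most $w_k$, and at the last step only $x_{m+1}$ adds coverage. The smallest gap is thus $\Delta$. Greedy earns the maximum value $M$, so the regret is nondecreasing in time.

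In an alternative instance, greedy starts with $j$, by a margin of $13m\Delta$ units.

- If $j$ is inactive, greedy continues with $x_0,\dots,x_m$ as above and earns $M-4m$.
- If $j$ is active, greedy continues with $d_1,\dots,d_m,x_{m+1}$ and earns $M+m$. Item $d_k$ adds coverage $w_k+1$. It beats the rest of $D_k$ by at least $5m\varepsilon$ units, and all other margins are at least one unit.

The smallest gap is therefore at least $\varepsilon/3$, and the hypothesis on the learner applies.

Both outcomes are the best possible in an episode that chooses $j$, given the state of $j$. Whether a learner chooses $j$ is independent of that state. An episode without $j$ earns at most $M$, whereas greedy earns at least $M+8m/13$ in expectation. In the original scale, this gives

$$R_{\rm alt}(n)\ge\tfrac8{169}\,\mathbb E_{\rm alt}[n-T_j].\tag{10}$$

**Cost of information.** In the base instance, every inactive key that is chosen loses at least $m$ units. A chosen key is inactive with probability at least $1/13$. So the expected number of key choices is at most $169R$.

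Without keys, full coverage requires all safe items. An episode with a decoy and no key therefore loses at least one unit. Hence the expected number of decoy choices is at most $K(169+13m)R\le70K^2R$.

Pick a key $j$ with $\mathbb ET_j\le676R/L$. If $\mathbb ET_j>n/8$, we are done. Otherwise $\mathbb P(T_j>n/2)\le1/4$. There are $\lfloor L/(2K)\rfloor^m$ sets $S^*$ containing $j$, so one of them is evaluated with probability at most $1/4$. Fix this set. The event

$$E=\{T_j\le n/2\text{ and }S^*\text{ is not evaluated in the first }n\text{ episodes}\}$$

has $\mathbb P(E)\ge1/2$.

Let $\mathbb P'$ be the law under the objective $f_0$ and the alternative probabilities. The two objectives differ only at $S^*$, so $\mathbb P'(E)=\mathbb P_{\rm alt}(E)$. By (10), this probability is at most $169/(4\sqrt n)$. The divergence is at most $84\Delta^2$ for $j$ and at most $2\varepsilon$ for a decoy. Now (9) gives

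$$84\Delta^2\,\frac{676R}L+140\varepsilon K^2R\ \ge\ \tfrac14\log n-\log13\ \ge\ \tfrac1{14}\log n.$$

The left side is at most $57000\,\Delta^2R/L$, and the claim follows. ∎

To compare the two theorems, fix a constant $\gamma$. Consider learners that, for all $n\ge L$ and all instances, make at most $(Ln)^\gamma$ evaluations and have regret at most $(L/\Delta)^\gamma\log n$. Both OASM and GTE qualify for a suitable $\gamma$.

Let $L\ge K^2$ and $\Delta\le1/(13K)$. For some $\gamma'$ depending only on $\gamma$, the regret hypothesis of Theorem 2 holds when $n\ge(L/\Delta)^{\gamma'}$. The evaluation hypothesis holds when $L\le n\le L^{K/\gamma'}$. Suppose that these ranges overlap. For any $n\ge(L/\Delta)^{\gamma'}$, apply part (a) at $n$ and part (b) at $\min\{n,\lfloor L^{K/\gamma'}\rfloor\}$. The worst-case regret at gap $\Delta$ is then

$$\Omega_\gamma\left(\frac L\Delta\log n+\frac L{\Delta^2}\min\{\log n,K\log L\}\right).$$

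This matches (4), apart from the factor $\sqrt{\log 2K}$ in the first term.

## 5 Related Work

The closest work is [8], from which we take the model and the idea of charging regret to the first departure from greedy. Lin, Li, and Chen [14] proved logarithmic upper and lower bounds against non-adaptive greedy algorithms. They learn separate gains for each prefix, whereas here $L$ parameters determine all gains. Tekin and van der Schaar [19] treat a more general myopic benchmark, with bounds that grow with the number of states. Tajdini, Jain, and Jamieson [18] study minimax greedy regret when the function is unknown and only noisy total rewards are observed.

Agarwal et al. [1] gave gap-free bounds for adaptive problems with independent items. Hu and Ghuge [12], Zhuo and Nagarajan [21], and Harada, Kawase, and Sumita [11] recently obtained $\tilde O(\sqrt{Ln})$ for binary states and total rewards in $[0,1]$, under various conditions. These bounds grow as $\sqrt n$. Their benchmark is the optimal policy when exact optimization is available, and a fraction of its value otherwise. Logarithmic bounds for triggered semi-bandits [15, 20] depend on gaps between whole actions, which here would be policies. Such gaps can be arbitrarily small while $\Delta$ stays fixed.

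Several of our tools are borrowed. Choosing the widest contender comes from best-arm identification [7]. Joint confidence bounds for independent items appear in [5, 6, 15]. Optimistic planning and updates at doubled counts follow [4, 13], and [11] applies optimistic dynamic programming to adaptive probing. Discarding small bonuses follows [17, 20], and squaring the horizon follows [3]. Hiding a good set from a value oracle goes back to Nemhauser and Wolsey [16], and a related construction appears in [18]. Our main additions are the priced exit from greedy and the accounting that lets alarms tune its price.

## 6 Conclusions

The squared gap in adaptive submodular bandits is a temporary cost of limited computation. A learner with the running time of OASM can stop paying it after $L^{O(K)}$ episodes. In the regime of Section 4, a learner with polynomially many evaluations must pay it for $L^{\Omega(K)}$ episodes.

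For large $K$ these horizons are impractical, and at moderate horizons our gain is the factor of $K$ provided by Sweep. We have not optimized constants or run experiments. We leave open whether the factor $\sqrt{\log 2K}$ can be removed.

## A Technical Lemmas

**Lemma 1.** *For either routine, all episodes after the initialization are valid with probability at least $1-1/N$.*

*Proof.* An item is chosen before its current state is seen. We may therefore generate the run from independent i.i.d. sequences, one per item, revealing the next entry whenever that item is chosen. Let $\hat p_{i,s}$ be the mean of the first $s$ entries, and let $\xi_{i,s}=s(\hat p_{i,s}-p_i)^2$. Hoeffding's inequality gives $\mathbb P(\xi_{i,s}>u)\le2e^{-2u}$.

For Sweep, a union bound gives failure probability at most $2LN\cdot N^{-4}\le1/N$.

For Plan, note that $\mathbb Ee^{\xi_{i,s}}\le1+\int_0^\infty2e^{-u}\,du=3$. Fix $K$ distinct items and a sample size for each. By independence and Markov's inequality, the corresponding variables $\xi_{i,s}$ sum to more than $\beta$ with probability at most $3^Ke^{-\beta}$. The sample sizes are powers of two up to $N$, so there are at most $(L\log_2 2N)^K$ choices. The union bound gives $1/N$. ∎

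**Lemma 2.** *In a valid episode, $i^*(\mathbf y)\in B$ implies $i^*(\mathbf y)\in C(\mathbf y,B)$. If moreover $\mathbf y$ is a context and $|C(\mathbf y,B)|\ge2$, then the widest contender $j$ satisfies $T_j<32\beta h_j$.*

*Proof.* We omit $\mathbf y$. Validity gives $|\hat p_i-p_i|\le c_i$ for all $i$. So for every $i\in B$,

$$(\hat p_{i^*}+c_{i^*})\bar g_{i^*}\ge g_{i^*}\ge g_i\ge(\hat p_i-c_i)\bar g_i,$$

which proves the first claim.

Any other contender $i$ satisfies $g_i+2c_i\bar g_i\ge g_{i^*}-2c_{i^*}\bar g_{i^*}$. Hence $\Delta_{i^*}\le\Delta_i\le4c_j\bar g_j$. Whether or not $j=i^*$, we obtain $\Delta_j\le4c_j\bar g_j$. Thus $s_j\le16\beta h_j$, and the claim follows from $T_j<2s_j$. ∎

**Lemma 3.** *In a valid episode of Plan, $V-4\eta\le U\le V$. For $\Psi\in\{U,V\}$, every non-terminal $\mathbf y$, and every unchosen $i$,*

$$|P_i\Psi(\mathbf y)-\hat P_i\Psi(\mathbf y)|\le b_i+\eta a_i.$$

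*Proof.* The bound $U\ge V-4\eta$ holds by definition. Backward induction gives $F(\mathbf y)\le Q(\mathbf y,\iota(\mathbf y))$ and $U\le V$.

Suppose that two observations have the same chosen items and differ in one state. We claim that their values under $V$ differ by at most 1. At terminal observations, this is the bound on the marginals of $f$. Otherwise, the same items are available with the same bonuses, and corresponding successors again differ in one state. The claim follows by backward induction.

Their values under $U$ then differ by at most $1+4\eta\le2$. So the quantity to be bounded is at most $2|\hat p_i-p_i|$. This is at most $2c_i$ by validity, and at most $c_i^2/\eta+\eta a_i$ by the AM–GM inequality. ∎

**Lemma 4.** *In a valid episode of Plan, $V^g(\mathbf y)\le Q(\mathbf y,i^*(\mathbf y))+\eta$ for all non-terminal $\mathbf y$. If $\mathbf y$ is settled and $i^*(\mathbf y)\in B(\mathbf y)$, then also $V^g(\mathbf y)\le F(\mathbf y)+\eta$.*

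*Proof.* Fix any tie-breaking rule for $\pi^g$. Write $i=i^*(\mathbf y)$ and $F^*(\mathbf y)=b_i+\hat P_iU(\mathbf y)$. Since $U\le V$, we have $F^*(\mathbf y)\le Q(\mathbf y,i)$. We also have $F^*(\mathbf y)\le U(\mathbf y)$, by three cases.

- If $\mathbf y$ is not settled, then $U(\mathbf y)=V(\mathbf y)\ge Q(\mathbf y,i)$.
- If $i\notin B(\mathbf y)$, then $Q(\mathbf y,i)<V(\mathbf y)-16\eta\le U(\mathbf y)$.
- Otherwise $\iota(\mathbf y)=i$ by Lemma 2, and $F^*(\mathbf y)=F(\mathbf y)\le U(\mathbf y)$.

Let $\alpha(\mathbf y)$ be the expected sum of $a_j$ over the items $j$ that $\pi^g$ chooses from $\mathbf y$ onward. By (5), $\alpha\le1$. We prove $V^g\le U+\eta\alpha$ by backward induction. Equality holds at terminal observations. Otherwise, the induction hypothesis and Lemma 3 give

$$V^g(\mathbf y)\le P_iU(\mathbf y)+\eta P_i\alpha(\mathbf y)\le F^*(\mathbf y)+\eta\big(a_i+P_i\alpha(\mathbf y)\big)=F^*(\mathbf y)+\eta\alpha(\mathbf y).$$

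Since $F^*\le U$, this completes the induction. It also shows that $V^g\le F^*+\eta$, which implies both claims. ∎

**Lemma 5.** *In a valid episode of Plan, $J(\mathbf y)\ge V(\mathbf y)-2\Gamma(\mathbf y)-13\eta$. The constant 13 can be replaced by 9 if Plan raises an alarm at $\mathbf y$, and by 1 if it exits at $\mathbf y$.*

*Proof.* Along the run from $\mathbf y$, define a potential that equals $U$ at steps where the Follow rule is used and $V$ everywhere else. The potential is always at least $U$, and it ends at the final reward.

If the Follow rule chooses $i$ at $\mathbf y'$, Lemma 3 gives

$$U(\mathbf y')=b_i+\hat P_iU(\mathbf y')\le2b_i+\eta a_i+P_iU(\mathbf y').$$

If $i$ is chosen as a maximizer of $Q$, the same inequality holds with $V$ in place of $U$. At a probe, it holds for $V$ with an extra $16\eta$, because $i\in B(\mathbf y')$. After either of the last two kinds of step, the potential remains $V$.

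So each step lowers the expected potential by at most $2b_i+\eta a_i$, plus $16\eta$ at a probe. Summing and using (5), the initial potential is at most

$$J(\mathbf y)+2\Gamma(\mathbf y)+\eta+16\eta\,\mathbb P(\text{probe}).$$

An episode has at most one alarm, so the probability of a probe is at most $1/2$. It is zero after an exit. The initial potential is at least $V(\mathbf y)-4\eta$, and it equals $V(\mathbf y)$ at an alarm or an exit. The three bounds follow. ∎

**Lemma 6.** *The regret of Sweep over any number of episodes up to $N$ is at most $128\min\{KH,Lh_{\max}\}\log N+3L$.*

*Proof.* Non-regular episodes contribute at most $3L$. In a regular episode, Lemma 2 shows that Sweep agrees with $\pi^g$ until a dispute. A dispute at step $k$ costs at most $K-k+1$, and its widest contender $j$ has $T_j<32\beta h_j$. So there are at most $32\beta H$ disputes, with total cost at most $32\beta KH$.

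For the other bound, let $\ell=32\beta h_{\max}$ and call item $i$ *scarce* if $T_i<\ell$. The widest contender at a dispute is scarce. There are two kinds of disputes.

- All $K-k+1$ items chosen from step $k$ onward are scarce. We charge one unit to each of them. These charges total at most $L\ell$.
- Some item chosen after step $k$ is not scarce. Since the smallest counts are taken first, every scarce item is chosen in this episode. Then $\min_iT_i$ increases from a value below $\ell$. This happens at most $\ell$ times, at total cost at most $K\ell$.

The sum is at most $2L\ell=64\beta Lh_{\max}$. Substituting $\beta=2\log N$ completes the proof. ∎

## B Rare Contexts and Ties

Gabillon et al. [8, Section 6] note that maximizing over all contexts can make their bound loose. Our analysis allows any set of contexts to be charged by its probability instead of by its gaps.

Fix a tie-breaking rule for $\pi^g$. Let $\mathcal N$ be any set of contexts that includes all those where the greedy item is not unique. Let $\mu$ be the probability that $\pi^g$ visits $\mathcal N$, and define $h_i$ using only contexts outside $\mathcal N$.

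**Corollary 1.** *With these definitions, and without any change to GTE, the bound (3) holds with the additional term*

$$O\Big(\sqrt{\kappa L\mu n\log n}+K\mu\min\{n,L^{20K}\}\Big).$$

*Proof.* The gaps enter the proof of (3) only through the second claim of Lemma 2, which still holds outside $\mathcal N$. In a regular episode, a dispute or a genuine alarm occurs on the path that $\pi^g$ would follow under the same states. So it lies in $\mathcal N$ with probability at most $\mu$ per episode.

In Sweep, each such dispute costs at most $K$, and Sweep runs for at most $\min\{n,L^{20K}\}$ episodes. In Plan, we substitute $\mathbb EZ\le64\beta H+\mu n$ into the left side of (7). This adds at most $64\sqrt{X\mu n}=O(\sqrt{\kappa L\mu n\log N_e})$ in epoch $e$. Since $\log N_e$ doubles between epochs, these terms sum to $O(\sqrt{\kappa L\mu n\log n})$. ∎
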